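\documentclass[conference]{IEEEtran}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\spn}{sp}

\begin{document}

\title{Exact Regret Exponents for Periodic MDP\\ in the Diameter of its Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how hard a periodic Markov decision process (MDP) can be to learn when each of its $N$ phases, viewed as a stationary MDP, has diameter at most $D$. Suppose that the agent can always hold its state with probability $1/2$. For a fixed number $S$ of states, $A$ actions and a large horizon $T$, the minimax regret is $\sqrt{HNAT}$ up to logarithmic factors, where $H=D^{\lfloor S/2\rfloor}$ for every fixed period $N\ge2$, and $H=\min\{N,D^{1/(S-1)}\}D^{S-2}$ once $N$ exceeds a multiple of $\log D$. The worst exponent over all periods is thus $S-2+1/(S-1)$. If the agent can hold its state with certainty, the minimax regret drops to $\sqrt{\min\{S,N\}DSNAT}$, up to logarithmic factors in all parameters, and is still linear in the period for $N\le S$. For a fixed period, we also show that the largest diameter of the augmented MDP has order $D^{\lfloor S/2\rfloor}$, which answers a question of Aniket and Chattopadhyay for this class.
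\end{abstract}

\section{Introduction}

In reinforcement learning (RL) without resets, a wrong action costs more than its immediate reward, because the agent also needs time to recover from it. For a stationary Markov decision process (MDP), this time is bounded by the diameter $D$, the largest expected time needed to travel between two states. With $S$ states, $A$ actions and $T$ steps, every algorithm has worst-case regret $\Omega(\sqrt{DSAT})$ \cite{jaksch}. The algorithms of \cite{zhangji,boone,zamir} attain this rate up to logarithms, with the span of the optimal bias in place of $D$.

In a periodic MDP (PMDP), the rewards and transitions cycle through $N$ phases. The authors of \cite{aniket22} append the period index to the state and prove that their algorithm PUCRL2 has regret $\tO(D_{aug}SN\sqrt{AT})$, where $D_{aug}$ is the diameter of the augmented MDP. In \cite{aniket23} they reduce the leading term to $\tO(D_{aug}S\sqrt{NAT})$. Unlike the largest diameter $D_{max}$ of a single phase, $D_{aug}$ depends on how the phases interact. The comparison of these two quantities is left open in \cite{aniket22}, and the dependence of $D_{aug}$ on $N$ in \cite{aniket23}. We ask what regret can be guaranteed in terms of $D_{max}$.

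The parameter $D_{max}$ is the usual one in non-stationary RL \cite{ortner,cheung,weiluo}. The bounds there also involve the total variation of the model, which grows linearly with $T$ in a PMDP. The authors of \cite{cheung} show that an empirical average of MDPs of diameter one can have a large diameter.

The closest results concern time-inhomogeneous Markov chains. The work \cite{saloff} gives pairs of kernels whose alternation never forgets its initial state. The authors of \cite{avin} construct a rotating star on which a random walk needs time exponential in $S$, and \cite{olshevsky} uses a similar sequence to prove an exponential lower bound for consensus, due to Cao, Spielman and Morse. Polynomial bounds hold for lazy walks with a common stationary distribution \cite{sauerwald}. In the exponential examples, both the period and the hitting times of the individual kernels are tied to $S$. We know of no earlier result that identifies the power of $D_{max}$, or its dependence on the period, for either hitting times or regret.

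Our contributions are as follows.
\begin{itemize}
\item For PMDPs in which the agent can hold its state with probability $1/2$, we give two constructions. Their bias spans have exponents $\lfloor S/2\rfloor$ and $S-2+1/(S-1)$ in $D_{max}$, for fixed and for long periods respectively. Both yield regret lower bounds for every algorithm.
\item We prove that both exponents are optimal. The two upper bounds come from one dichotomy for the sorted entries of the bias.
\item For PMDPs in which the agent can wait, we find the minimax regret in all five parameters, up to logarithms. A linear dependence on $N$ is necessary when $N\le S$.
\end{itemize}

\section{Problem Formulation}

A PMDP $M$ has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$ and a known period $N$. In phase $n$ it has transition probabilities $p_n(s'|s,a)$ and rewards in $[0,1]$ with means $r_n(s,a)$, both unknown to the learner. Phases are read modulo $N$, and step $t$ uses phase $t$. The augmented MDP (AMDP) is the stationary MDP on the pairs $(s,n)$.

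The diameter of a stationary MDP is the maximum, over ordered pairs of states, of the least expected time to reach the second from the first. The \emph{frozen} MDP $M_n$ uses $p_n$ at every step. We write $D_{max}$ for the largest diameter of $M_1,\dots,M_N$, and $D_{aug}$ for the diameter of the AMDP.

For $S\ge3$, $A\ge2$, $N\ge2$ and $D\ge4$, we consider two classes of PMDPs with $D_{max}\le D$.
\begin{itemize}
\item The \emph{lazy} class $\cL$: every $(s,n)$ has an action $a$ with $p_n(s|s,a)\ge1/2$.
\item The \emph{waiting} class $\cW\subset\cL$: every $(s,n)$ has an action $a$ with $p_n(s|s,a)=1$.
\end{itemize}

In $\cL$, the set of states that can be reached in exactly $t$ steps from a given start never shrinks as $t$ increases. It grows at each step until it equals $\mathcal S$, since each frozen MDP is communicating. Hence the AMDP is communicating, and the optimality equation
\begin{equation}\label{eq:opt}
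\rho^*+h_n(s)=\max_a\{r_n(s,a)+p_n(\cdot|s,a)h_{n+1}\}
\end{equation}
has an $N$-periodic solution. In every such solution, $\rho^*\in[0,1]$ is the optimal average reward \cite{puterman}. Put $\spn(v)=\max v-\min v$. Let $H(M)$ be the supremum of $\max_n\spn(h_n)$ over all solutions, and let $H(\cC)=\sup_{M\in\cC}H(M)$. Since $\max h_n\le\max h_{n+1}+1$, the span over all augmented states satisfies
\begin{equation}\label{eq:fullspan}
\spn(h)\le N+\max_n\spn(h_n).
\end{equation}

Our object of study is the minimax regret
\begin{equation*}
\Delta^*(\cC)=\inf_{\text{alg}}\ \sup_{M\in\cC,\,s_1}\ \E\sum_{t=1}^T\big(\rho^*-r_t(s_t,a_t)\big).
\end{equation*}

Without some assumption such as holding, $D_{max}$ does not bound $H(M)$ at all. Let two states swap with probability $1-\eta$, let $N=2$, and pay reward $1$ exactly when $s=n$. Then $D_{max}=1/(1-\eta)$, while $H(M)=1/(2\eta)$.

Throughout, $m=S-1$. The letters $c,C$ denote positive absolute constants, and $c_S,C_S$ denote positive constants that depend only on $S$. Their values may change from line to line. The notation $\tO$ hides powers of $\log(SNAT)$.

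\section{The proposed constructions}\label{sec:constructions}

The first two constructions are uncontrolled chains. For both, put $q=2S^2/D$ and assume $q\le1/18$. A \emph{trap of duration $\Lambda$} is an $N$-periodic sequence of stochastic matrices $Q_n$ on $\mathcal S$, with a common absorbing state $z$, such that:
\begin{enumerate}
\item[(T1)] $Q_n(s,s)\ge2/3$ for all $s$ and $n$, and each homogeneous chain $Q_n$ reaches $z$ from any state in expected time at most $S/q$;
\item[(T2)] from any $s\ne z$ and any phase, the periodic chain avoids $z$ for $\Lambda$ steps with probability at least $1/2$.
\end{enumerate}
Lemma~\ref{lem:trap} turns any trap into a hard learning problem on the same $S$ states. In the descriptions below, the state stays where it is with the remaining probability.

\subsection{The ladder}\label{sec:ladder}

Let $\ell=\lfloor S/2\rfloor$. Choose two paths that share only their ends:
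\begin{align*}
&o\to x_1\to\dots\to x_{\ell-1}\to z,\\
&o\to y_1\to\dots\to y_{\ell-1}\to z.
\end{align*}
Under $Q^x$, each state of the first path other than $z$ advances with probability $q$, and each state off that path moves to $o$ with probability $1/3$. The matrix $Q^y$ is defined in the same way from the second path. We use $Q^x$ for odd $n\in\{1,\dots,N\}$ and $Q^y$ for even $n$.

Each matrix erases the progress made under the other, an effect reminiscent of Parrondo's paradox \cite{parrondo}. To escape, the chain must make $\ell$ rare moves in quick succession.

\subsection{The wheel}\label{sec:wheel}

Identify the states other than $z$ with the integers modulo $m$, and put
\begin{equation*}
L=\lceil3m\ln D\rceil,\qquad \tau=\lfloor\min\{N/m,\,q^{-1/m}\}\rfloor .
\end{equation*}
If $N\ge4S^2\ln D$ and $D\ge C_S$, then $\tau\ge L$. Divide the period into $m\lfloor N/(m\tau)\rfloor$ blocks with lengths in $[\tau,2\tau]$, and number the blocks consecutively through all of time.

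During block $b$, state $s$ has \emph{position} $(s-b)\bmod m\in\{0,\dots,m-1\}$, and $z$ has position $m$. From a position $y<m$ the chain moves to position $y+1$ with probability $q$; we call this a \emph{slow jump}. There is one exception. In the last $L$ steps of a block, the move from position $0$ to position $1$ has probability $1/3$, and we call it a \emph{fast jump}. The sequence is $N$-periodic because the number of blocks in a period is a multiple of $m$.

Every move is towards $z$. However, the rearmost state is emptied and then placed at the front, which pushes all the other states back by one position. The idea of rotating the roles of the states comes from \cite{avin}. Our exponent comes from the use of two time scales. In one block, the chain escapes with probability about $(Lq)^{m-1}$ just after a fast jump, and about $(\tau q)^m$ otherwise. These balance, up to logarithms, at $\tau=q^{-1/m}$.

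\subsection{The doors}\label{sec:doors}

An agent that can wait defeats both traps, so $\cW$ needs a different construction. Let $S\ge8$, $A\ge7$ and $D\ge3S$, and put
\begin{equation*}
K=\min\{N,\lfloor S/4\rfloor\},\qquad \delta=4/(KD).
\end{equation*}
The states are $z$, the \emph{doors} $d_1,\dots,d_{2K-1}$, and a \emph{hub} $\cU=\{v_1,\dots,v_U\}$, where $U=S-2K\ge S/2$. Divide the period into blocks with lengths in $[K,2K-1]$. In the $j$-th step of a block, only $d_j$ is \emph{open}. Two openings of the same door are therefore at least $K$ steps apart.

There are three special actions, and the other $B=A-3$ actions are called \emph{arms}. The model has a parameter $\epsilon\in[0,1/2]$ and a \emph{good} arm $\theta_{v,n}$ for each $v\in\cU$ and each phase $n$.
\begin{itemize}
\item \textsc{Wait} keeps the state.
\item \textsc{Move} leads from the open door to $z$ with probability $2/D$. From $z$ it leads to a uniform hub state. From any other state it leads to the door that is open in the current step.
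\item \textsc{Seek} leads from $v_j$ to $d_j$ with probability $1/K$, for $j\le2K-1$. Elsewhere it keeps the state.
\item Outside $z$, an arm leads to $z$ with probability $\delta$, or $\delta(1+\epsilon)$ for the good arm of a hub state. Otherwise it leads to a uniform hub state.
\item In $z$, an arm pays reward $1$, and with probability $\delta$ it leads to a uniform hub state.
\end{itemize}
All other rewards are zero. In a frozen MDP one door stays open forever. In the PMDP, the door chosen by \textsc{Move} has just closed when the agent arrives.

\subsection{Analysis}

\begin{theorem}[Short periods]\label{thm:short}
Let $D\ge36S^2$ and $F=(D/(12S^2))^{\lfloor S/2\rfloor}$. For every $N\ge2$,
\begin{equation*}
F/4\le H(\cL)\le2N\,(2^{N+2}D)^{\lfloor S/2\rfloor}.
\end{equation*}
Moreover, $\Delta^*(\cL)\ge c\sqrt{FNAT}$ for all $T\ge CFNA$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:short}.
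\end{proof}

\begin{theorem}[Long periods]\label{thm:long}
Let
\begin{equation*}
F=\min\{N,D^{1/(S-1)}\}\,D^{S-2},\qquad F'=F/(\ln D)^{S-2}.
\end{equation*}
Then $H(\cL)\le80SF$. If $D\ge C_S$ and $N\ge4S^2\ln D$, then $H(\cL)\ge c_SF'$, and $\Delta^*(\cL)\ge c_S\sqrt{F'NAT}$ for all $T\ge C_SFNA$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\begin{theorem}[Waiting]\label{thm:wait}
Let $S\ge8$, $A\ge7$, $D\ge3S$ and $F=\min\{S,N\}D$. Then $F/64\le H(\cW)\le6F$. Moreover, $\Delta^*(\cW)\ge c\sqrt{FSNAT}$ for all $T\ge CFSNA$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wait}.
\end{proof}

Matching regret upper bounds follow from these span bounds and the algorithm of \cite{zamir}.

\begin{theorem}\label{thm:upper}
Let $\cC\in\{\cL,\cW\}$ and $\bar H=\max\{1,H(\cC)\}$. Then
\begin{equation*}
\Delta^*(\cC)\le\tO\Big(\sqrt{\bar HSNAT}+(\bar H+N)S^2NA\Big).
\end{equation*}
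\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The upper bounds for $\cL$ need only one holding action in each state. In the hard instances of Theorems~\ref{thm:short} and~\ref{thm:long}, every action holds with probability at least $1/2$, and the rewards are known and do not depend on the phase. The exponents are therefore the same under these stronger assumptions.
\end{remark}

\section{Comparison with existing bounds}

\subsection{Regret in terms of $D_{max}$}

Table~\ref{tab} combines the four theorems. They have two consequences for the bounds of \cite{aniket22,aniket23}.

First, no algorithm satisfies those bounds with $D_{aug}$ replaced by a fixed polynomial in $D_{max}$, $S$, $N$ and $A$, even on $\cL$ with $N=A=2$. Indeed, by Theorem~\ref{thm:short} the regret is still a constant fraction of $T$ at a horizon of order $(D/(12S^2))^{\lfloor S/2\rfloor}$.

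Second, the improvement from $N$ to $\sqrt N$ in \cite{aniket23} holds at a given $D_{aug}$. At a given $D_{max}$, the linear dependence on $N$ is necessary in the second and fourth rows of the table.

\begin{table}[t]
\caption{Minimax regret up to logarithmic factors, for $T$ beyond the thresholds and lower-order terms of Theorems \ref{thm:short}--\ref{thm:upper}. In the first three rows, $S$ is fixed.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
Class & Period & Regret\\ \hline
$\cL$ & fixed $N\ge2$ & $D^{\lfloor S/2\rfloor/2}\sqrt{AT}$\\
$\cL$ & $4S^2\ln D\le N\le D^{\frac1{S-1}}$ & $N D^{\frac{S-2}2}\sqrt{AT}$\\
$\cL$ & $N\ge D^{\frac1{S-1}}$ & $D^{\frac{S-2}2+\frac1{2S-2}}\sqrt{NAT}$\\
$\cW$ & $N\le S$ & $N\sqrt{DSAT}$\\
$\cW$ & $N\ge S$ & $S\sqrt{DNAT}$
\end{tabular}
\end{table}

\subsection{The augmented diameter}

\begin{corollary}
For fixed $S$ and $N$, the supremum of $D_{aug}$ over $\cL$ is $\Theta(D^{\lfloor S/2\rfloor})$ as $D\to\infty$.
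\end{corollary}
\begin{proof}
By \eqref{eq:opt}, the expected increase of $h$ in one step is at most $1$ under any action. Hence $D_{aug}\ge H(M)$, and Theorem~\ref{thm:short} gives the lower bound.

For the upper bound, fix a target state $z$. Add an action that stays in $z$ with reward $1$ and copies an existing action elsewhere. Set all other rewards to zero. Then \eqref{eq:opt} holds with $\rho^*=1$ and with $-h_n(s)$ equal to the least expected time to reach $z$ from $(s,n)$. This time is thus at most $H_0=2N(2^{N+2}D)^{\lfloor S/2\rfloor}$. Once in $z$, the agent can hold until any prescribed phase with probability at least $2^{1-N}$, and it starts again if it fails. Hence $D_{aug}\le2^{N-1}(H_0+N)$.
\end{proof}

\section{Conclusion}

We have found the power of the frozen diameter that governs learning in a lazy PMDP. For fixed $S$, the worst bias span has exponent $\lfloor S/2\rfloor$ when $2\le N=o(\log D)$. The exponent is $S-2$ when $N$ is a large multiple of $\log D$, and it saturates at $S-2+1/(S-1)$. The ability to wait reduces it to one. Three points remain open for $\cL$: the exponent when $N$ is a small multiple of $\log D$, the exact power of $\log D$ in Theorem~\ref{thm:long}, and the best dependence of the constants on $S$.

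\appendices

\section{PROOF OF THEOREM \ref{thm:short}}\label{app:short}

Appendix~\ref{app:sort} proves the dichotomy behind both upper bounds for $\cL$, and Appendix~\ref{app:shortupper} applies it to short periods. Appendices~\ref{app:test} and~\ref{app:trap} convert a trap into a regret lower bound. Appendix~\ref{app:shortdone} shows that the ladder is a trap.

\subsection{Sorting the values}\label{app:sort}

Sorting a vector and examining each cut is a standard device for consensus algorithms; see, e.g., \cite{olshevsky}. Fix $M\in\cL$ and a solution of \eqref{eq:opt}. Reverse time by putting $u^k=h_{-k}+k\rho^*$ for $k\in\mathbb Z$. With $n=-k-1$,
\begin{equation}\label{eq:vi}
u^{k+1}(s)=\max_a\{r_n(s,a)+p_n(\cdot|s,a)u^k\},
\end{equation}
and $u^{k+N}=u^k+N\rho^*$.

Let $u_0^k\le\dots\le u_m^k$ be the sorted entries of $u^k$. This gives each state a \emph{rank} in $\{0,\dots,m\}$ at time $k$, with ties broken arbitrarily. Put $g_i^k=u_i^k-u_0^k$, which is $N$-periodic in $k$. We must bound $G=\max_kg_m^k$.

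Since the rewards lie in $[0,1]$, \eqref{eq:vi} gives
\begin{equation}\label{eq:minmax}
u_0^{k+1}\ge u_0^k,\quad u_m^{k+1}\le u_m^k+1,\quad g_m^{k+1}\le g_m^k+1.
\end{equation}
The holding action gives
\begin{equation}\label{eq:hold}
u^{k+1}(s)\ge u_0^k+g_i^k/2\quad\text{if $s$ has rank $\ge i$ at time $k$.}
\end{equation}

\begin{lemma}\label{lem:rise}
For every $k$ and $0\le i<m$, some state $s$ of rank at most $i$ at time $k$ satisfies
\begin{equation}\label{eq:rise}
u^{k+1}(s)\ge u^k(s)+g_{i+1}^k/D .
\end{equation}
Consequently,
\begin{equation}\label{eq:step}
u_i^{k+1}\ge u_0^k+g_{i+1}^k/D .
\end{equation}
Moreover, for $0\le j\le i\le m$ and every $b\le u_0^k$,
\begin{equation}\label{eq:prop}
u_{i-j}^{k+j}-b\ge(u_i^k-b)/D^j .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi$ be the maximum of $u^{k+1}(s)-u^k(s)$ over the states of rank at most $i$. The state of rank $0$ shows that $\xi\ge0$. In the frozen MDP $M_{-k-1}$, start at rank $0$ and follow a policy that reaches rank $m$ in expected time at most $D$. Stop on first reaching a rank above $i$. Along this path the fixed function $u^k$ increases by at least $g_{i+1}^k$. By \eqref{eq:vi}, its conditional expected increase in each step is at most $\xi$. Optional stopping gives $g_{i+1}^k\le\xi D$, which is \eqref{eq:rise}.

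By \eqref{eq:hold} and \eqref{eq:rise}, the $m-i$ states of rank above $i$ and the state $s$ all have new values at least $u_0^k+g_{i+1}^k/D$. This proves \eqref{eq:step}. For $b\le u_0^k$, it follows that $u_i^{k+1}-b\ge(u_{i+1}^k-b)/D$. Since $u_0^k$ is nondecreasing in $k$, this inequality can be iterated to give \eqref{eq:prop}.
\end{proof}

Lemma~\ref{lem:rise} loses a factor $D$ per rank, and by itself it leads to the exponent $S-1$. The next lemma says that at each step, either a rank is skipped or its value accumulates without loss.

\begin{lemma}\label{lem:dich}
For every $k$ and $1\le i<m$, at least one of the following holds:
\begin{align}
u_{i-1}^{k+1}&\ge u_0^k+\min\{g_i^k/2,\ g_{i+1}^k/(4D)\},\label{eq:skip}\\
u_i^{k+1}&\ge u_i^k+g_{i+1}^k/D.\label{eq:acc}
\end{align}
For $i=0$, \eqref{eq:acc} always holds.
\end{lemma}
\begin{proof}
The case $i=0$ is \eqref{eq:step}. For $i\ge1$, let $s$ be as in \eqref{eq:rise}.

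If $g_i^k\ge g_{i+1}^k/4$, then \eqref{eq:step} for $i-1$ gives \eqref{eq:skip}.

If $s$ has rank below $i$, then its new value is at least $u_0^k+g_{i+1}^k/D$. By \eqref{eq:hold}, the $m-i+1$ states of rank at least $i$ have new values at least $u_0^k+g_i^k/2$. These $m-i+2$ states give \eqref{eq:skip}.

In the remaining case, $s$ has rank $i$ and $g_i^k<g_{i+1}^k/4$. As $D\ge4$, every state of rank above $i$ has new value at least
\begin{equation*}
u_0^k+g_{i+1}^k/2\ge u_i^k+g_{i+1}^k/D .
\end{equation*}
The new value of $s$ is also at least the right-hand side, so \eqref{eq:acc} holds.
\end{proof}

\subsection{Bounding the span}\label{app:shortupper}

Put $\Gamma_i=\max_k(g_i^k+2N)$. The minimum $u_0^k$ is nondecreasing and gains $N\rho^*$ per period, so $u_0^{k+1}-u_0^k\le N$. Then \eqref{eq:hold} gives $g_i^{k+1}+2N\ge(g_i^k+2N)/2$. By periodicity,
\begin{equation}\label{eq:compare}
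\Gamma_i\le2^{N-1}\min_k(g_i^k+2N).
\end{equation}

Fix $1\le i<m$. We claim that $\min_kg_{i+1}^k\le4D\Gamma_{i-1}$. Since $u_i^k$ gains at most $N$ per period, we can choose $k$ with $u_i^{k+1}-u_i^k\le1$. If \eqref{eq:acc} holds at this $k$, then $g_{i+1}^k\le D$ and the claim follows. Otherwise \eqref{eq:skip} gives
\begin{equation*}
\min\{g_i^k/2,\ g_{i+1}^k/(4D)\}\le g_{i-1}^{k+1}+N\le\Gamma_{i-1}.
\end{equation*}
So either $g_{i+1}^k\le4D\Gamma_{i-1}$, or $g_i^k\le2\Gamma_{i-1}$. In the latter case, \eqref{eq:step} at time $k-1$ gives $g_{i+1}^{k-1}\le D(g_i^k+N)\le4D\Gamma_{i-1}$. This proves the claim.

The claim and \eqref{eq:compare} yield $\Gamma_{i+1}\le2^{N+2}D\,\Gamma_{i-1}$. Also $\Gamma_0=2N$, and \eqref{eq:step} for $i=0$ gives $\Gamma_1\le DN+2N\le2^{N+2}D\,\Gamma_0$. Therefore
\begin{equation*}
G\le\Gamma_m\le2N(2^{N+2}D)^{\lceil m/2\rceil},
\end{equation*}
and $\lceil m/2\rceil=\lfloor S/2\rfloor$.

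\subsection{A testing lemma}\label{app:test}

The following lemma is the change-of-measure argument of \cite{auer,jaksch}, with a truncation. Let $\mathcal I$ be a family of disjoint sets of augmented states, called \emph{cells}, and let $\mathcal B$ be a set of $B$ actions. Consider PMDPs $M_\theta$, for $\theta\in(\mathcal B\cup\{0\})^{\mathcal I}$, with common deterministic rewards and a common initial distribution. A \emph{play} in a cell is a use of an action from $\mathcal B$ in that cell at a time $t\le T$. Given an integer $\nu\ge1$, the first $\nu$ plays in each cell are called \emph{early}. Let $X$ count the early plays, and let $Y$ count those that use the action $\theta_I$ of their cell $I$.

\begin{lemma}\label{lem:test}
Suppose that changing $\theta_I$ from $0$ to $a$ alters only the transition laws of action $a$ in cell $I$, each with $\mathrm{KL}(\mathrm{old}\,\|\,\mathrm{new})\le2\delta\epsilon^2$. If $\theta$ is uniform on $\mathcal B^{\mathcal I}$, then every algorithm satisfies
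\begin{equation*}
\E[Y-X/B]\le|\mathcal I|\,\nu\,\epsilon\sqrt{\delta\nu/B}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix a cell $I$ and the other coordinates of $\theta$. Write $\E_a$ for the expectation when $\theta_I=a$. Let $X_a$ count the early plays of $a$ in $I$, and put $Z_a=X_a-\frac1B\sum_{a'}X_{a'}$. The variable $Z_a$ lies in an interval of length $\nu$. It is determined by the history up to the $\nu$-th play in $I$ or time $T$, whichever comes first. By the chain rule, the divergence of the law of this history under $\theta_I=0$ from its law under $\theta_I=a$ is at most $2\delta\epsilon^2\E_0X_a$. Pinsker's inequality gives
\begin{equation*}
\E_aZ_a\le\E_0Z_a+\nu\epsilon\sqrt{\delta\,\E_0X_a}.
\end{equation*}
Average over $a$, using $\sum_aZ_a=0$, $\sum_aX_a\le\nu$ and the concavity of the square root. Then sum over the cells.
\end{proof}

\subsection{From a trap to regret}\label{app:trap}

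\begin{lemma}\label{lem:trap}
If a trap of integer duration $\Lambda\ge2$ exists, then $H(\cL)\ge1+\Lambda/4$, and $\Delta^*(\cL)\ge c\sqrt{\Lambda NAT}$ for all $T\ge C\Lambda NA$.
\end{lemma}
\begin{proof}
We use the trap as the bad state in the two-state example of \cite{jaksch}. Let $\epsilon\in[0,1]$, and put
\begin{equation*}
\delta=\frac1{6\Lambda},\qquad\lambda=\delta(2+\epsilon)\le\frac1{2\Lambda}\le\frac14 .
\end{equation*}
A \emph{refresh} is a move to a uniform state of $\mathcal S\setminus\{z\}$. For $\theta\in(\mathcal A\cup\{0\})^N$, define $M_\theta$ as follows. The reward is $1$ in $z$ and $0$ elsewhere, and $s_1\ne z$.
\begin{itemize}
\item In $s\ne z$ and phase $n$, action $a$ jumps directly to $z$ with probability $\delta(1+\epsilon)$ if $a=\theta_n$, and $\delta$ otherwise. It refreshes with probability $\delta$. With the remaining probability it makes a \emph{trap step}, according to $Q_n(s,\cdot)$.
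\item In $z$, the first action refreshes with probability $\delta$ and the others with probability $1/2$. Otherwise the state remains $z$.
\end{itemize}

\emph{1) Membership in $\cL$.} Every action holds with probability at least $1/2$, since $\frac23(1-\lambda)\ge\frac12$. Freeze a phase and start outside $z$. By (T1), the expected time until $z$ is reached or a refresh occurs is at most $S/q$. A direct jump is at least as likely as a refresh, so the refresh comes first with probability at most $1/2$. Hence $z$ is reached in expected time at most $2S/q$. From $z$, a refresh takes two steps on average and lands on any prescribed other state with probability $1/(S-1)$. Thus
\begin{equation*}
D_{max}\le(S-1)(2S/q+2)\le2S^2/q=D .
\end{equation*}

\emph{2) The bias.} Let $\theta\in\mathcal A^N$. Put $f_n(z)=0$, and for $s\ne z$ put
\begin{equation*}
f_n(s)=\sum_{j\ge0}(1-\lambda)^j\,\Prob_{s,n}(\text{trap avoids $z$ for $j$ steps}).
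\end{equation*}
Then $f_n(s)=1+(1-\lambda)Q_nf_{n+1}(s)$ for $s\ne z$. Since $(1-\lambda)^\Lambda\ge1/2$, (T2) gives
\begin{equation*}
1+\Lambda/4\le f_n(s)\le1/\lambda\le3\Lambda\qquad(s\ne z).
\end{equation*}
Let $\bar f_n$ be the average of $f_n$ over $\mathcal S\setminus\{z\}$, and let $\rho=1-\frac\delta N\sum_{n=1}^N\bar f_n$. There are $N$-periodic numbers $\beta_n$ with $\rho+\beta_n=1+\beta_{n+1}-\delta\bar f_{n+1}$. Put $h_n=\beta_n-f_n$.

By substitution, the expression in braces in \eqref{eq:opt} equals $\rho+h_n(s)$ for the first action in $z$, and for the action $\theta_n$ outside $z$. The other actions in $z$ fall short by $(1/2-\delta)\bar f_{n+1}\ge0$. The other actions outside $z$ fall short by
\begin{equation}\label{eq:gap}
\delta\epsilon\,Q_nf_{n+1}(s)\ge\delta\epsilon(f_n(s)-1)\ge\epsilon/24 .
\end{equation}
So $(\rho,h)$ solves \eqref{eq:opt}, and $H(M_\theta)\ge1+\Lambda/4$.

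\emph{3) Time outside $z$.} Under any algorithm, a step outside $z$ is a trap step with probability at least $1-\lambda$. Hence, from any $s\ne z$, the next $j\le\Lambda$ steps are trap steps that avoid $z$ with probability at least $(1-\lambda)^j/2\ge1/4$. This gives $\Prob(s_t\ne z)\ge1/4$ for $t\le\Lambda$. For $t>\Lambda$, consider the events that step $t-j$ is a refresh and the next $j-1$ steps are trap steps that avoid $z$, for $j=1,\dots,\Lambda$. They are disjoint, and each has probability at least $\delta/4$. So $\Prob(s_t\ne z)\ge1/24$ for all $t$.

\emph{4) Regret.} Apply Lemma~\ref{lem:test} with $\mathcal B=\mathcal A$, the $N$ cells $(\mathcal S\setminus\{z\})\times\{n\}$, and $\nu=\lceil T/N\rceil\le2T/N$. All plays are early, so $\E X\ge T/24$. Changing $\theta_n$ from $0$ to $a$ changes the probabilities of the three kinds of step from $(\delta,\delta,1-2\delta)$ to $(\delta+\delta\epsilon,\delta,1-\lambda)$. By data processing and $\mathrm{KL}\le\chi^2$, the divergence is at most $\delta\epsilon^2+\frac43\delta^2\epsilon^2\le2\delta\epsilon^2$.

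Take $\epsilon=\frac1{300}\sqrt{NA/(\delta T)}$, which is at most $1$ for $T\ge\Lambda NA$. The lemma gives $\E[Y-X/A]\le T/100$, and so
\begin{equation*}
\E[X-Y]\ge T/48-T/100\ge T/100 .
\end{equation*}
Summing \eqref{eq:opt} along the trajectory shows that the expected regret is at least the expected total shortfall minus $\spn(h)$. By \eqref{eq:gap} and \eqref{eq:fullspan}, the regret averaged over $\theta$ is at least $\epsilon T/2400-N-3\Lambda$. Finally, $\epsilon T=\sqrt{6\Lambda NAT}/300$, while $N+3\Lambda\le\Lambda NA\le\sqrt{\Lambda NAT/C}$.
\end{proof}

\subsection{Completing the Proof}\label{app:shortdone}

The ladder satisfies (T1), since each homogeneous chain reaches $z$ in expected time at most $3+\ell/q\le S/q$.

Neither matrix is used three times in a row. While the chain is at $x_i$, each use of $Q^y$ sends it to $o$ with probability $1/3$. The expected number of uses of $Q^x$ during its stay is therefore at most $6$. So, whatever the starting phase, it leaves $x_i$ by advancing with probability at most $6q$. The same holds for $y_i$.

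From any initial state other than $z$, the chain thus reaches $z$ before visiting $o$ with probability at most $6q\le1/3$. For each $t$, the probability that it leaves $o$ at step $t$ and reaches $z$ before returning is at most $q(6q)^{\ell-1}$. With $\Lambda=\lfloor(6q)^{-\ell}\rfloor=\lfloor F\rfloor\ge3$, the probability of reaching $z$ within $\Lambda$ steps is at most $1/3+1/6$. This is (T2), and Lemma~\ref{lem:trap} gives both lower bounds. \qed

\section{PROOF OF THEOREM \ref{thm:long}}\label{app:long}

We first apply Lemma~\ref{lem:dich} on a short window that ends when the span is largest. We then show that the wheel is a trap.

\subsection{Bounding the span}

We keep the notation of Appendix~\ref{app:sort}. Put
\begin{equation*}
\sigma=\min\{N,\ m\lceil2D^{1/m}\rceil\},\qquad W=\sigma+2m .
\end{equation*}
Since $W\le5m\min\{N,D^{1/m}\}$, it suffices to show that $G\le16WD^{m-1}$. Suppose that this fails.

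Choose $k^*$ with $g_m^{k^*}=G$, and put $G'=G/2$ and $k_0=k^*-\sigma-m$. By \eqref{eq:minmax}, $g_m^k\ge G-W\ge G'$ for $k^*-W\le k\le k^*$. Also
\begin{equation*}
u_0^{k^*}=u_m^{k^*}-G\le u_m^{k^*-W}+W-G\le u_0^{k^*-W}+W .
\end{equation*}
Hence the total rise of the minimum over the window satisfies
\begin{equation}\label{eq:budget}
u_0^{k^*}-u_0^{k^*-W}\le W<G'D^{1-m}/8 .
\end{equation}

Let $k_0\le k<k_0+\sigma$ and $1\le i\le m$. Apply \eqref{eq:prop} from rank $m$ at time $k-m+i$, with $b=u_0^{k-m+i}$. Together with \eqref{eq:budget}, this gives
\begin{equation}\label{eq:floor}
g_i^k\ge G'D^{i-m}-W\ge G'D^{i-m}/2 .
\end{equation}

Suppose that \eqref{eq:skip} holds for such a $k$ and some $1\le i<m$. By \eqref{eq:floor}, $u_{i-1}^{k+1}-u_0^k\ge G'D^{i-m}/8$. Then \eqref{eq:prop} with $b=u_0^k$ gives $u_0^{k+i}-u_0^k\ge G'D^{1-m}/8$, which contradicts \eqref{eq:budget}. By Lemma~\ref{lem:dich}, \eqref{eq:acc} therefore holds for all $k_0\le k<k_0+\sigma$ and $0\le i<m$.

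\emph{Case $\sigma=N$.} Since $m\ge2$, we may sum \eqref{eq:acc} for $i=1$ over one period. With \eqref{eq:floor} and \eqref{eq:budget}, this gives
\begin{equation*}
N\rho^*=u_1^{k_0+N}-u_1^{k_0}\ge NG'D^{1-m}/2>N,
\end{equation*}
which is impossible.

\emph{Case $\sigma=m\lceil2D^{1/m}\rceil$.} Put $w_i^j=u_i^{k_0+j}-u_0^{k_0}\ge0$ for $0\le j\le\sigma$. Then $w_m^j\ge G'$. For $i<m$ and $j<\sigma$, \eqref{eq:acc} and $w_0^j\le w_i^j$ give
\begin{equation*}
w_i^{j+1}\ge(1-1/D)\,w_i^j+w_{i+1}^j/D .
\end{equation*}
By induction on $j$,
\begin{equation*}
w_i^j\ge G'\,\Prob\big(\mathrm{Bin}(j,1/D)\ge m-i\big).
\end{equation*}
Split $\sigma$ trials into $m$ equal groups, and put $x=2D^{1/m-1}\le1$. Each group contains a success with probability at least $1-e^{-x}\ge x/2$. Therefore $w_0^\sigma\ge G'(x/2)^m=G'D^{1-m}$, which contradicts \eqref{eq:budget}.

Both cases are impossible, so $H(\cL)\le80SF$.

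\subsection{Escaping from the wheel}

Each matrix of the wheel is a directed path to $z$ with $m$ edges, whose probabilities lie in $[q,1/3]$. So (T1) holds.

To prove (T2), generate the chain from independent coins. Each step is \emph{marked} with probability $q$, and has a \emph{fast coin} that succeeds with probability $1/3$. An available slow jump is made exactly at marked steps. An available fast jump is made exactly when the fast coin succeeds.

Start from any $s\ne z$ and any phase. Relabel the remainder of the current block as block $0$, and consider the complete blocks $1,\dots,J$ that follow, where $J\ge m$. Define three events.
\begin{itemize}
\item $E_1$: some step in blocks $0,\dots,m$ is marked.
\item $E_2$: in one of the blocks $1,\dots,J$, all of the last $L$ fast coins fail.
\item $E_3$: for some $1\le a\le b\le J$, the last $L$ steps of block $a$ and the blocks $a+1,\dots,b$ together contain at least $m-1+(b-a)$ marks.
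\end{itemize}
We claim that the chain avoids $z$ through block $J$ if none of these events occurs.

Positions do not decrease within a block. Outside $E_2$, the chain therefore never ends a complete block at position $0$. So its position falls by exactly one each time a complete block ends.

Outside $E_1$, there are no slow jumps in blocks $0,\dots,m$. A fast jump leads only to position $1<m$, so $z$ is not reached in these blocks. The chain starts block $1$ at a position of at most $m-1$. Hence it starts one of the blocks $1,\dots,m$ at position $0$, and makes a fast jump in that block.

Suppose that it reaches $z$ in block $b\le J$. Let $a\ge1$ be the block of its last fast jump, which occurred in the last $L$ steps of that block. After that jump its position went from $1$ to $m$, despite $b-a$ unit decreases. This takes $m-1+(b-a)$ slow jumps, so $E_3$ occurs. The claim follows.

\subsection{Completing the Proof}

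Since $m\ge2$, we have $\tau q\le\sqrt q$. For $D\ge C_S$, it follows that $\Prob(E_1)\le2S\tau q\le1/4$ and $2e\tau q\le1/2$. Also
\begin{equation*}
\Prob(E_2)\le Je^{-L/3}\le JD^{-m}\le Jq^{m-1}.
\end{equation*}

For $E_3$, fix $a$ and put $j=m-1+(b-a)$. If $b=a$, the probability of at least $j$ marks is at most $(Lq)^{m-1}$. If $b>a$, then $j\ge m$, and the number of steps involved is at most $2\tau(b-a+1)\le2\tau j$. The probability is then at most $\binom{2\tau j}{j}q^j\le(2e\tau q)^j$. Since $\tau^m\le1/q$,
\begin{equation*}
\sum_{j\ge m}(2e\tau q)^j\le2(2e\tau q)^m\le2(2e)^mq^{m-1}.
\end{equation*}
Altogether, $\Prob(E_2)+\Prob(E_3)\le4(2e)^mJ(Lq)^{m-1}$.

Take $J=\lfloor(Lq)^{1-m}/(16(2e)^m)\rfloor$, which is at least $m$ for $D\ge C_S$. The three events then have total probability at most $1/2$. So the wheel is a trap of duration
\begin{equation*}
\Lambda=J\tau\ge c_S\min\{N,D^{1/m}\}(D/\ln D)^{m-1}=c_SF' .
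\end{equation*}
We also have $\Lambda\le C_SF$. Lemma~\ref{lem:trap} gives both lower bounds. \qed

\section{PROOF OF THEOREM \ref{thm:wait}}\label{app:wait}

We bound the span first. We then show that the doors give the agent no advantage over the arms, and apply Lemma~\ref{lem:test} to the hub.

\subsection{Bounding the span}

In an always-connected temporal graph, an agent that can wait reaches any vertex in $S-1$ steps; see \cite{erlebach}. We need a stochastic analogue. In $\cW$, \eqref{eq:vi} gives $u^{k+1}\ge u^k$ in every coordinate. By \eqref{eq:rise}, some coordinate rises by at least $g_m^k/D$ at step $k$. Each coordinate rises by $N\rho^*\le N$ per period, so $G\le ND$.

Next, let $g_m^{k^*}=G$ and $W=\lfloor G/2\rfloor+1$. For $k^*-W<k\le k^*$, \eqref{eq:minmax} gives $g_m^k\ge G/2$. Over these $W$ steps, the sum of the coordinates thus rises by at least $WG/(2D)$. By \eqref{eq:minmax}, each coordinate rises by at most $G+W\le3W$. Hence $G\le6SD$, and $H(\cW)\le6F$.

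\subsection{Counting attempts at the doors}

The PMDP of Section~\ref{sec:doors} belongs to $\cW$. Indeed, in a frozen phase, \textsc{Move} reaches $z$ in expected time at most $1+D/2$. Using an arm outside $z$ and \textsc{Move} in $z$ produces a uniform hub state at least once in every two steps. So any hub state is reached in expected time at most $2U$. With \textsc{Seek}, any door is reached in expected time at most $2U+K\le3S\le D$.

Let $s_1$ be uniform on $\cU$, and fix an algorithm. Let $R$ be its total reward. Among its steps outside $z$, let $T_1$ count those that use an arm, and let $T_0$ count the rest. Then $R+T_0+T_1\le T$. An \emph{attempt} is a use of \textsc{Move} at the open door.

\begin{lemma}\label{lem:attempts}
The expected number of attempts is at most $\E T_0/K$.
\end{lemma}
\begin{proof}
Consider an attempt at door $d$ at time $t$. Let $t'<t$ be the last step that entered $d$ from another state.

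If $t'\le t-K$, charge the attempt to the steps $t-K+1,\dots,t$. These are all taken at $d$, and none of them uses an arm. Only the last is an attempt, because $d$ is closed at the others. So different attempts are charged to disjoint sets of $K$ steps.

If $t'>t-K$, then $d$ was closed at time $t'$, so step $t'$ was a successful \textsc{Seek}. Each such step accounts for at most one attempt of this kind. The expected number of such steps is at most $1/K$ times the expected number of uses of \textsc{Seek} in the hub.

The steps used in the first case are at doors, and those in the second are in the hub. Both kinds are counted by $T_0$.
\end{proof}

Let $Y'$ count all uses of good arms. Each attempt succeeds with probability $2/D=\delta K/2$. By Lemma~\ref{lem:attempts}, the expected number of entries into $z$ is at most $\delta\,\E[T_1+\epsilon Y'+T_0/2]$. The expected number of exits from $z$ is at least $\delta\,\E R$, and exits never outnumber entries. Hence
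\begin{equation}\label{eq:flow}
\E R\le\E[T_1+T_0/2+\epsilon Y'].
\end{equation}

For $\epsilon=0$, this gives $\E R\le T/2$, and so $\rho^*\le1/2$. Evaluating \eqref{eq:opt} at $z$ for an arm and averaging over the phases gives $\rho^*\ge1-\delta\max_n\spn(h_n)$. Therefore $H(\cW)\ge1/(2\delta)=KD/8\ge F/64$.

\subsection{Completing the Proof}

Apply Lemma~\ref{lem:test} with the $B\ge4$ arms and the $NU$ cells $\{(v,n)\}$, $v\in\cU$. Here $\theta_{v,n}=0$ means that no arm is good. Since $\delta\le1/12$, the relevant Bernoulli divergence is at most $\delta\epsilon^2/(1-2\delta)\le2\delta\epsilon^2$. Put $\mu=\lceil T/N\rceil/U\ge1$ and $\nu=\lceil100\mu\rceil\le202T/(NU)$.

The agent can concentrate its plays on a few cells by waiting, so we must control the plays that are not early. Let $Z_I$ count the times $t\le T$ at which the agent is in cell $I$ and $s_t$ has just been drawn uniformly from $\cU$. At each of the at most $\lceil T/N\rceil$ relevant times, this has conditional probability at most $1/U$. Thus $\E Z_I^2\le\mu+\mu^2\le2\mu^2$. Put $Z=\sum_I(Z_I-\nu)^+$. The inequality $(x-\nu)^+\le x^2/(4\nu)$ gives
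\begin{equation*}
\E Z\le NU\mu/200\le T/100 .
\end{equation*}

A play in the hub that does not immediately follow a uniform draw is immediately preceded by a step counted by $T_0$. Hence $Y'\le Y+Z+T_0$. Since $\epsilon\le1/2$ and $T_0+T_1\le T-R$, \eqref{eq:flow} yields
\begin{equation*}
\E R\le T/2+(\epsilon/2)\,\E[Y+Z].
\end{equation*}

Take $\epsilon=c\sqrt{NUB/(\delta T)}$ with a small absolute constant $c$. For $T\ge CFSNA$ we have $\epsilon\le1/2$, and Lemma~\ref{lem:test} gives $\E Y\le T/4+T/100$ for uniform $\theta$. On the other hand, playing the good arm in the hub and any arm in $z$ shows that
\begin{equation*}
\rho^*\ge\frac{1+\epsilon}{2+\epsilon}\ge\frac12+\frac\epsilon6 .
\end{equation*}
The regret averaged over $\theta$ is therefore at least
\begin{equation*}
\frac{\epsilon T}2\Big(\frac13-\frac14-\frac1{50}\Big)\ge\frac{\epsilon T}{40}.
\end{equation*}
Since $U\ge S/2$, $B\ge A/2$ and $1/\delta\ge F/32$, this is at least $c\sqrt{FSNAT}$. \qed

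\section{PROOF OF THEOREM \ref{thm:upper}}\label{app:upper}

We use the following result \cite[Theorem 3.5]{zamir}. Consider a weakly communicating MDP with $S'$ states, $A$ actions, known rewards in $[0,1]$ and at most $\Gamma$ successors for each state-action pair. Let $V'$ be its optimal discounted value function for $\gamma=1-1/T$. Let $\mathrm{Var}_t$ be the variance of $V'$ at the next state, given the state and action at time $t$. Given a number $H'$ that is at least twice the span of the optimal bias, the algorithm FOCUS has regret
\begin{equation}\label{eq:focus}
\tO\Big(\sqrt{S'A\textstyle\sum_{t\le T}\mathrm{Var}_t}+\Gamma H'S'A\Big)
\end{equation}
with probability at least $1-1/T$. It remains to handle unknown rewards and to bound the variance by the span within a phase.

\subsection{Making the rewards known}

After each step, draw a bit $b$ whose mean is the observed reward, and append it to the next augmented state. Give the state $(s,n,b)$ the known reward $b$. This changes the expected total reward by at most $1$.

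The new MDP has $S'=2SN$ and $\Gamma\le2S$. It is weakly communicating, because the states that some transition can enter form a communicating class and the others are transient. Its optimal bias has the form $b+h_n(s)$, where $h$ solves \eqref{eq:opt}. By \eqref{eq:fullspan}, we may take $H'=2(N+\bar H+1)$.

Also $V'(s,n,b)=b+\gamma V_n(s)$, where $V_n(s)\in[0,T]$ is the optimal discounted value of the AMDP. The pair $(1/2,V/2)$ solves \eqref{eq:opt} for the rewards
\begin{equation*}
\tfrac12\big(1+r_n(s,a)-p_n(\cdot|s,a)V_{n+1}/T\big)\in[0,1].
\end{equation*}
The class $\cC$ is closed under changes of rewards, so $\spn(V_n)\le2\bar H$. Hence $V'$ has span at most $H_1=2\bar H+1$ within each phase.

\subsection{Completing the Proof}

We use the usual total-variance argument, centred separately in each phase. Let $\mu_n$ be the minimum of $V'$ in phase $n$, and let $x_t=(s_t,t,b_t)$. Put $\phi_t=V'(x_t)-\mu_t\in[0,H_1]$ and $e_t=\phi_t-\E_t\phi_{t+1}$, where $\E_t$ conditions on the history through $a_t$. Telescoping the terms $\phi_t^2$ gives
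\begin{align*}
\E\sum_t\mathrm{Var}_t&\le H_1^2+\E\sum_t\big(\phi_t^2-(\E_t\phi_{t+1})^2\big)\\
&\le H_1^2+2H_1\,\E\sum_te_t^+ .
\end{align*}

Since $0\le V'\le T$, the discounted optimality equation shows that the expected value of $V'$ rises by at most $1$ in one step, from any state and under any action. Hence both $1+\mu_t-\mu_{t+1}$ and $e_t+1+\mu_t-\mu_{t+1}$ are nonnegative. It follows that $e_t^+\le e_t+1+\mu_t-\mu_{t+1}$, and summing gives $\E\sum_te_t^+\le H_1+2T$. Therefore
\begin{equation*}
\E\sum_t\mathrm{Var}_t\le3H_1^2+4H_1T .
\end{equation*}
Take expectations in \eqref{eq:focus} and apply Jensen's inequality. The failure event contributes at most $1$, and the theorem follows. \qed

\end{document}
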